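# Moving the Cut: Near-Optimal Training Time of Zero-Respecting Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) is usually configured by minimizing a convergence bound over one batch size and one cut layer per device. We ask how fast SFL can be when the algorithm is also free, and may change its cuts at any time. We consider non-convex, layer-wise smooth local losses with bounded gradient variance, and zero-respecting first-order algorithms that transfer layers uncompressed. We determine the minimax wall-clock time by an explicit max–min formula, up to polylogarithmic factors and the uplink/downlink asymmetry. The result requires a sufficiently small target error, and either reserved server capacity or sufficiently large gradient noise. The best fixed cuts attain the corresponding min–max, which can be arbitrarily larger even in a static network of identical devices. If the smoothness constants of the layers span a ratio $\kappa$, then allowing only $k$ cuts per device costs a factor $\kappa^{1/k}$ in the worst case, up to factors of the same kind.

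## I. Introduction

Split federated learning (SFL) [2] lets edge devices train a model that they cannot train alone. Each device evaluates the layers up to a *cut*, a server evaluates the rest, and the device-side layers are synchronized from time to time. The cut sets two prices: the price of processing a sample, and the price of keeping the device-side layers current.

Lin *et al.* [1] study how batch sizes (BSs) and model splitting (MS) should be chosen on heterogeneous devices. Their framework, HASFL, derives a convergence bound for one training procedure and minimizes the resulting latency estimate. This leaves the underlying question open: **what is the least time in which a given edge system can train a split model?** In a static network, their approach also returns one cut per device, and it seems natural that nothing more is needed.

We show that one cut can be far from enough. A layer with high curvature needs frequent updates, and so favors a shallow cut with little to synchronize. A layer with noisy gradients needs many samples, and so favors a cut with small activations, which is often deep. When these are different layers, a device should alternate between cuts.

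Our results concern layer-wise smooth local losses, bounded gradient variance, and zero-respecting algorithms with uncompressed transfers. The contributions are as follows.

- We propose moving-cut SFL (MCSFL), in which a device uses a separate cut and BS for each class of layers with equal curvature. Its convergence bound needs neither bounded gradients nor similar local data (Theorem 1).
- We determine the minimax training time up to polylogarithmic factors and the link asymmetry, and give an explicit configuration of MCSFL that attains it (Theorem 2). The lower bound allows local updates, asynchrony, and adaptive BSs and cuts. It needs a small target error, and either reserved server capacity or large noise.
- Under the same conditions, we determine the worst-case cost of restricting MS. With curvature ratio $\kappa$, using at most $k$ cuts per device loses a factor $\kappa^{1/k}$, up to factors of the same kind (Theorem 3). One cut per device is near-optimal when the class of highest curvature is also the noisiest.

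Section II discusses related work. Section III gives the model and the procedure, and Section IV analyzes convergence. Section V formulates the minimax problem, and Section VI solves it. Section VII compares moving cuts with fixed cuts, and Section VIII concludes.

## II. Related Work

Convergence upper bounds for SFL appear in [1], [3], [4], and the effect of the cut on accuracy is studied in [5], [6]. Wei and Chen [7] find an optimal cut assignment for a per-round energy–latency objective in polynomial time. Ganian *et al.* [8] study makespan minimization in split learning. Several systems adjust the cut during training according to device or channel conditions [9]–[11]. In our model those conditions never change, so the benefit of moving the cut comes from the optimization problem itself.

Tyurin and Richtárik [12] established optimal wall-clock complexities for parallel stochastic optimization. Later work treats asynchronous updates with heterogeneous data [13] and communication costs [14]. These models have no cut. Their lower bound for heterogeneous data assumes only that the average loss is smooth. We follow [1] in assuming that every local loss is smooth, so that bound does not apply here. To our knowledge, no earlier work characterizes training time when cuts may vary, or proves that fixed cuts can be suboptimal by an unbounded factor.

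Several ingredients are borrowed. Updating blocks at different frequencies is familiar from coordinate descent [15], layer-wise aggregation [16] and Drop-Muon [17]. Our gradient table is an incremental aggregated gradient scheme [18], as is that of [13]. The lower bound uses the zero-chain method of Carmon *et al.* [19], the Bernoulli masking and smooth progress indicators of Arjevani *et al.* [20], and the division of a chain between machines from [21]. Its new element is a chain with two time scales, in which slowly changing layers lock a fast chain. A device must then either download those layers or pay for samples at a shallower cut.

## III. The Moving-Cut SFL Framework

### A. System Model

There are $N\ge2$ devices and a server. We treat the edge server and the fed server of [1] as one machine. The model $w=(w_1,\dots,w_L)$ has $L$ layers, and the objective is

$$f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad f(0)-\inf f\le\Delta .$$

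The local losses $f_i$ may be unrelated to one another.

Layer $j$ has a curvature constant $\beta_j>0$ and a noise level $\sigma_j\ge 0$, defined in Section IV. We take the $\beta_j$ to be powers of two. Other constants lie between such a sequence and its double, which changes Theorem 2 by at most a factor two. Let $\Theta$ be the set of distinct values of $\beta_j$, and put

$$S_\theta=\{j:\beta_j=\theta\},\qquad \sigma_\theta^2=\sum_{j\in S_\theta}\sigma_j^2,\qquad \kappa=\frac{\beta_{\max}}{\beta_{\min}},\qquad K=|\Theta|\le1+\log_2\kappa .$$

We call $S_\theta$ the *class* $\theta$, and write $\nabla_\theta$ for the gradient with respect to its layers.

Device $i$ has a nonempty set $\mathcal C_i\subseteq\{0,\dots,L\}$ of admissible cuts. The system executes two kinds of jobs.

- **Split pass at a cut $c\in\mathcal C_i$.** Device $i$ supplies layers $1,\dots,c$, and the server supplies the others. A fresh single-sample stochastic gradient of $f_i$ is evaluated at the resulting point. Each machine receives the gradient blocks of the layers it supplied. The job takes $d_{i,c}>0$ seconds of device work, including the exchange of activations and their gradients, and $s_c\ge0$ seconds of server work.
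- **Layer transfer.** Downloading a vector of layer $j$ takes $\delta_j/r_i$ seconds of device work. Here $\delta_j>0$ is the size of that layer, and $r_i$ is the downlink rate. Uploading takes at most $\rho\delta_j/r_i$ seconds, where $\rho\ge1$.

Each machine performs one second of work per second, divided arbitrarily among its jobs. The inputs of a job are fixed when it starts, and its outputs appear when it ends. Finitely many jobs start in any bounded interval. Other arithmetic is free. If every device has a reserved slice of the server, we count that slice as part of the device and set $s_c=0$.

A machine *knows* a coordinate once it has received a vector that is nonzero there. Initially it knows none. An algorithm is **zero-respecting** [19] if each machine supplies and sends only vectors supported on coordinates it knows, and the output is supported on coordinates known to some machine. All decisions may be random and may depend on the joint history of all machines. This class contains HASFL, FedAvg, and their variants with momentum, control variates or coordinate-wise step sizes.

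### B. MCSFL Procedure

Device $i$ runs one *stream* for each class $\theta$. A *plan* gives this stream a cut $c_{i\theta}\in\mathcal C_i$, an integer BS $B_{i\theta}\geq 1$, and a period $P_{i\theta}>0$. The server maintains a trajectory $w(t)$, with $w(t)=0$ for $t\le0$.

*a. The streams.* Stream $(i,\theta)$ has three activities.

*a1) Layer downloading.* For each $j\le c_{i\theta}$, it downloads $w_j$ repeatedly from time $0$ onward. Each download lasts $P_{i\theta}\max\{1,\theta/\beta_j\}$ seconds and carries the value that $w_j$ had when the download began. The initial copy is zero.

*a2) Split passes.* In each period $[lP_{i\theta},(l+1)P_{i\theta})$, $l=-1,0,1,\dots$, it performs $B_{i\theta}$ passes at cut $c_{i\theta}$ on a deterministic schedule. The device supplies the stream's latest copies, and the server supplies its current layers.

*a3) Gradient uploading.* The class-$\theta$ gradient blocks of these passes are averaged. The device uploads its part of the average by the end of the period.

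*b. The server update.* Let $\hat g_{i\theta}(t)$ be the average from the last completed period. For $t\ge0$, the server sets

$$\dot w(t)=-\gamma g(t),\qquad g_\theta(t)=\frac1N\sum_{i=1}^N\hat g_{i\theta}(t).\tag{1}$$

Since $g$ is piecewise constant, (1) is implemented exactly. The output is $w(\hat t)$, with $\hat t$ uniform on $[0,T]$. The elapsed time is $T+\max_{i,\theta}P_{i\theta}$.

A plan is *feasible* if its jobs fit within the capacities of the machines. MCSFL is zero-respecting.

## IV. Convergence Analysis of MCSFL

**Assumption 1 (Layer-wise smoothness).** Each $f_i$ is differentiable, and for all $w,w'$,

$$\|\nabla f_i(w)-\nabla f_i(w')\|^2\le\sum_{j=1}^L\beta_j^2\|w_j-w'_j\|^2 .$$

**Assumption 2 (Bounded variance).** A pass of device $i$ at $w$ returns an unbiased estimator of $\nabla f_i(w)$ whose $j$-th block has variance at most $\sigma_j^2$.

With equal $\beta_j$, Assumption 1 is the smoothness assumption of [1].

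**Lemma 1.** Under Assumption 1, for every class $\theta$,

$$\|\nabla_\theta f_i(w)-\nabla_\theta f_i(w')\|^2\le2\sum_j\min\{\theta,\beta_j\}^2\|w_j-w_j'\|^2 .$$

*Proof.* By mollification we may take $f_i$ to be smooth. The class-$\theta$ columns of its Hessian have operator norm at most $\theta$. By symmetry the same holds for the class-$\theta$ rows, so $\nabla_\theta f_i$ is $\theta$-Lipschitz.

Move from $w$ to $w'$ in two steps. First change the layers with $\beta_j\le\theta$, and apply Assumption 1. Then change the others, and apply the Lipschitz bound. Finally use $(a+b)^2\le2a^2+2b^2$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. For a feasible plan, put

$$\Pi^2=\sum_{\theta\in\Theta}\Big(\frac\theta N\sum_{i=1}^NP_{i\theta}\Big)^2 .$$

If $0<\gamma\le1/(8\Pi)$, then for every $T>0$,

$$\frac1T\int_0^T\mathbb E\|\nabla f(w(t))\|^2dt\le\frac{2\Delta}{\gamma T}+\frac2{N^2}\sum_{\theta}\sum_{i}\frac{\sigma_\theta^2}{B_{i\theta}} .\tag{2}$$

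*Proof.* Write $g(t)-\nabla f(w(t))=u(t)+\nu(t)$. Here $\nu$ is the sampling noise, and $u$ is the error from evaluating exact gradients at stale points. Set $g(t)=0$ for $t<0$.

Let $\tilde w$ be the query point of a pass that contributes to $\hat g_{i\theta}(t)$. That pass began at most $2P_{i\theta}$ seconds before $t$. Each copy it used was then at most two download durations old. Hence $\tilde w_j=w_j(t')$ for some $t'\in[t-\lambda_j,t]$, where

$$\lambda_j=4P_{i\theta}\max\{1,\theta/\beta_j\}.$$

Lemma 1 and the Cauchy–Schwarz inequality give

$$\|\nabla_\theta f_i(\tilde w)-\nabla_\theta f_i(w(t))\|^2\le2\gamma^2\sum_j\min\{\theta,\beta_j\}^2\lambda_j\int_{t-\lambda_j}^t\|g_j\|^2 .$$

We have $\min\{\theta,\beta_j\}\lambda_j=4\theta P_{i\theta}$ for every $j$. The integral of the right side over $t\in[0,T]$ is therefore at most $32\gamma^2\theta^2P_{i\theta}^2\int_0^T\|g\|^2$. Average over passes and devices with Minkowski's inequality, and sum the squares over classes. On every sample path this gives

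$$\int_0^T\|u\|^2\le32\gamma^2\Pi^2\int_0^T\|g\|^2\le\frac12\int_0^T\|g\|^2.\tag{3}$$

Order the passes by their deterministic completion times. Their sampling errors form a martingale difference sequence, so

$$\mathbb E\|\nu(t)\|^2\le\frac1{N^2}\sum_{\theta,i}\frac{\sigma_\theta^2}{B_{i\theta}}.\tag{4}$$

By (1), (3) and $\|u+\nu\|^2\le2\|u\|^2+2\|\nu\|^2$,

$$\Delta\ge\gamma\int_0^T\langle\nabla f,g\rangle=\frac\gamma2\int_0^T\big(\|\nabla f\|^2+\|g\|^2-\|u+\nu\|^2\big)\ge\frac\gamma2\int_0^T\big(\|\nabla f\|^2-2\|\nu\|^2\big).$$

Take expectations and apply (4). ∎

**Insight 1.** The cuts do not appear in (2). They only determine which periods and BSs are feasible. Each stream can therefore take the cut that is cheapest for its own class.

## V. Problem Formulation

### A. Training Latency Analysis

Let $H=1+\lfloor\log_2N\rfloor$ and $\mathcal N=\{1,2,4,\dots,2^{H-1}\}$. Fix a target error $\varepsilon>0$. For $\theta\in\Theta$ and $n\in\mathcal N$, define

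$$b_{\theta,n}=\max\Big\{1,\frac{n\sigma_\theta^2}{N^2\varepsilon}\Big\},\qquad D_\theta(c)=\sum_{j\le c}\delta_j\min\Big\{1,\frac{\beta_j}\theta\Big\},$$

$$\tau_i(\theta,n,c)=b_{\theta,n}\,(d_{i,c}+ns_c)+\frac{D_\theta(c)}{r_i}.\tag{5}$$

To interpret (5), consider a group of $n$ devices that share the server equally. The BS $b_{\theta,n}$ reduces the group's contribution to the class-$\theta$ variance to at most $\varepsilon$. The quantity $D_\theta(c)$ is the download volume per refresh, discounted for layers that can be refreshed less often. Thus $\tau_i$ is the latency of one refresh by device $i$.

The group contributes curvature $\theta n/N$ to $f$, which sets how often it must refresh. For a cut profile $\mathbf c\in\mathcal C=\prod_i\mathcal C_i$, we therefore put

$$\Phi(\theta,n,\mathbf c)=\frac{\theta n}N\times\Big(\text{the $n$-th largest of }\tau_1(\theta,n,c_1),\dots,\tau_N(\theta,n,c_N)\Big),$$

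$$\Lambda(\mathcal C)=\max_{\theta\in\Theta,\;n\in\mathcal N}\ \min_{\mathbf c\in\mathcal C}\ \Phi(\theta,n,\mathbf c).\tag{6}$$

The inner minimum is attained when each device minimizes its own $\tau_i$. Hence $\Lambda$ can be computed in $O(KHNL)$ arithmetic operations.

### B. Problem Formulation

An *instance* consists of local losses and stochastic gradients that satisfy Assumptions 1 and 2 and $f(0)-\inf f\le\Delta$. As in [12], the dimensions are unrestricted, while the job costs are fixed parameters. The problem is to determine

$$T^*(\mathcal C)=\inf\left\{T:\ \begin{array}{l}\text{some zero-respecting algorithm outputs at time $T$}\\ \text{a point $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon$, on every instance}\end{array}\right\}.$$

Let $Q\le1+\log_2(r_{\max}/r_{\min})$ be the least number of intervals $[r,2r]$ that cover the downlink rates. The experiments of [1] have $Q=1$ and $\rho<5.1$.

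**Theorem 2 (Minimax training time).** There are absolute constants $a_0,a_1,a_2>0$ with the following property. Suppose that

- **(R1)** $\varepsilon\le a_0\beta_{\min}\Delta/N$, and
- **(R2)** either $s_c=0$ for all $c$, or $\sigma_\theta^2\ge N^2\varepsilon$ for all $\theta\in\Theta$.

Then

$$\frac{a_1}{Q(Q^2+K)}\cdot\frac{\Lambda(\mathcal C)\Delta}{\varepsilon}\ \le\ T^*(\mathcal C)\ \le\ a_2\,\rho H^3K^{5/2}\cdot\frac{\Lambda(\mathcal C)\Delta}{\varepsilon}.\tag{7}$$

MCSFL attains the upper bound, which does not require (R2).

## VI. Solution Approach

This section proves Theorem 2. Write $\Lambda=\Lambda(\mathcal C)$, and take $a_0\le1$.

### A. Choosing BS and MS

For each $i$ and $\theta$, let $n_{i\theta}$ be the largest $n\in\mathcal N$ such that

$$\theta n\min_{c\in\mathcal C_i}\tau_i(\theta,n,c)\le N\Lambda.\tag{8}$$

Let $c_{i\theta}$ be a minimizing cut for this $n$. By (6), at most $n-1$ devices violate (8) for a given $(\theta,n)$. In particular, none violates it for $n=1$, so $n_{i\theta}$ exists.

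Fewer than $2n$ devices have $n_{i\theta}=n$, because either they all violate (8) at $2n$, or $2n>N$. Hence

$$\sum_i\frac1{n_{i\theta}}\le2H.\tag{9}$$

With $A=18\rho H^2K^2$, choose

$$B_{i\theta}=\lceil8HK\,b_{\theta,n_{i\theta}}\rceil,\qquad P_{i\theta}=\frac{AN\Lambda}{\theta n_{i\theta}}.$$

*Feasibility.* Fix a stream and omit its indices. By (8), $P\ge A\tau_i(\theta,n,c)$. Its downloads use a fraction $D_\theta(c)/(r_iP)\le1/(2K)$ of the device. Give its passes and uploads another fraction $1/(2K)$ of the device, and a fraction $1/(2HKn)$ of the server. By (9), the fractions on each machine sum to at most one.

Since $B\le9HKb_{\theta,n}$, the passes and uploads of one period, performed in sequence, take at most

$$B\,(2Kd_{i,c}+2HKns_c)+2K\rho\frac{D_\theta(c)}{r_i}\le A\tau_i(\theta,n,c)\le P.$$

*Training time.* By (9), the last term of (2) is at most

$$2\sum_{\theta,i}\frac{\varepsilon}{8HKn_{i\theta}}\le\frac\varepsilon2,$$

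and $\Pi\le2\sqrt K HA\Lambda$. Take $\gamma=1/(8\Pi)$ and $T=32\Pi\Delta/\varepsilon$. The right side of (2) is then at most $\varepsilon$. By (R1), $\max P_{i\theta}\le AN\Lambda/\beta_{\min}\le A\Lambda\Delta/\varepsilon$. The elapsed time is at most $65\sqrt KHA\Lambda\Delta/\varepsilon$, which proves the upper bound.

### B. A Chain with Two Time Scales

Fix a $C^\infty$ nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. For $v\in[0,1]$ and $u\in\mathbb R$, define

$$\phi(v,u)=\int_0^{-u}\Psi(t)\,dt-v\,(4+2\arctan u).$$

This function is nonincreasing in both arguments, and its first and second derivatives are bounded. Moreover,

$$\phi\ge-8,\qquad\phi(v,0)\le0,\qquad\partial_u\phi(v,0)=-2v,\qquad\partial_u\phi(1,u)\le-1\ \text{ for }u\le1.\tag{10}$$

Let $E,M\ge1$ be integers, and let $(\pi_j)_{j\in J}$ be positive weights with sum one. Each *epoch* $e=1,\dots,E$ has a *key* $y_e\in\mathbb R^J$, a *fast chain* $x_e\in\mathbb R^M$, and a *relay* $z_e\in\mathbb R$. Fix the constants $x_{e,0}=1$ and $z_0=M$. Put

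$$u_{e,j}=\frac{y_{e,j}}{M\sqrt{\pi_j}},\qquad\Gamma_e=\Psi\Big(\sum_{j\in J}\pi_j\Psi(u_{e,j})\Big),$$

$$R(x_e)=\sum_{l=1}^M\Psi(x_{e,l-1})\,x_{e,l}\,\Big[1-\Psi\Big(3\sum_{l'\ge l}x_{e,l'}^2\Big)\Big].$$

Define $h=h_1+h_2$, where

$$h_1=\sum_{e=1}^E\Big[\sum_{l=1}^M\phi\big(\Psi(x_{e,l-1}),x_{e,l}\big)+(1-\Gamma_e)\big(1+2R(x_e)\big)\Big],$$

$$h_2=M\sum_{e=1}^E\Big[\sum_{j\in J}\pi_j\,\phi\Big(\Psi\big(\tfrac{z_{e-1}}M\big),u_{e,j}\Big)+\phi\Big(\Psi\Big(\frac1M\sum_{l=1}^M\Psi(x_{e,l})\Big),\frac{z_e}M\Big)\Big].$$

The key unlocks every step of the fast chain. The fast chain unlocks the relay, and the relay unlocks the next key. The term $R$ makes the key act only at the current end of the fast chain, which keeps the curvature in the key small.

**Lemma 2.** There is an absolute constant $C_0\ge1$ such that the following hold.

1. $h(0)-\inf h\le25ME$.
2. For $\iota=1,2$, at every point and for every direction $v=(v_x,v_y,v_z)$,
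$$\|\nabla^2h_\iota\,v\|^2\le C_0^2\big(\|v_x\|^2+\|v_z\|^2+\|v_y\|^2/M^2\big).$$
3. If $z_E=0$, then $\|\nabla h\|\ge1/2$.
4. If $y_{e,j}=0$, then $\partial h_1/\partial y_{e,j}=0$. If also $z_{e-1}=0$, then $\partial h_2/\partial y_{e,j}=0$.
5. If $x_{e,l}=\dots=x_{e,M}=0$, then $\partial h_1/\partial x_{e,l}=-2\Gamma_e\Psi(x_{e,l-1})$ and $\partial h_2/\partial x_{e,l}=0$.
6. If $z_e=0$ and at most $M/2$ entries of $x_e$ are nonzero, then $\partial h_1/\partial z_e=\partial h_2/\partial z_e=0$.

*Proof.* The $l$-th summand of $R$ vanishes, with all its derivatives, outside the set

$$\Big\{x_{e,l-1}>\tfrac12,\ \ \sum_{l'\ge l}x_{e,l'}^2<\tfrac14\Big\}.$$

These sets are pairwise disjoint. On its own set, a summand has absolute value at most $1/2$, and its gradient and Hessian are bounded by absolute constants. Hence $|R|\le1/2$, $\|\nabla R\|=O(1)$ and $\|\nabla^2R\|=O(1)$.

*Part 1.* By (10), $h(0)\le E$ and $h\ge-24ME$.

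*Part 2.* There are four families of terms. Within each family, different epochs use disjoint variables, so it suffices to treat one epoch. All matrix norms below are operator norms.

- The first term of $h_1$ has a tridiagonal Hessian with bounded entries.
- Since $\sum_j\pi_j=1$, we have $\|\nabla\Gamma_e\|=O(1/M)$ and $\|\nabla^2\Gamma_e\|=O(1/M^2)$. The second term of $h_1$ therefore has $xx$, $xy$ and $yy$ blocks of norms $O(1)$, $O(1/M)$ and $O(1/M^2)$.
- The first term of $h_2$ has a diagonal $yy$ block with entries $O(1/M)$. Its $y_jz$ entries are $O(\sqrt{\pi_j}/M)$, and its $zz$ entry is $O(1/M)$. Its Hessian thus has norm $O(1/M)$.
- The average $\frac1M\sum_l\Psi(x_{e,l})$ has gradient norm $O(M^{-1/2})$ and Hessian norm $O(1/M)$. The second term of $h_2$, including its factor $M$, thus has Hessian norm $O(1)$. It does not involve $y$.

Both Hessians have norm $O(1)$, and their $y$ columns have norm $O(1/M)$. This proves the claim.

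*Part 3.* Let $e$ be the least index with $z_e\le M$, so that $\Psi(z_{e-1}/M)=1$. Every term of $h$ is nonincreasing in each $y_{e,j}$, because $1+2R\ge0$. By (10), $\partial h/\partial y_{e,j}\le-\sqrt{\pi_j}$ whenever $u_{e,j}\le1$. If these indices have total weight at least $1/4$, we are done.

Otherwise $\Gamma_e=1$, and the term containing $R(x_e)$ has zero derivative in $x_e$. All other terms are nonincreasing in the entries of $x_e$ and in $z_e$. If some $x_{e,l}\le1$ with $l\ge1$, the least such $l$ gives $\partial h/\partial x_{e,l}\le-1$. If there is none, the relay term is $M\phi(1,z_e/M)$, and $\partial h/\partial z_e\le-1$.

*Parts 4–6.* These follow from $\Psi(0)=\Psi'(0)=0$, $\Psi=0$ on $(-\infty,1/2]$, and $\partial_u\phi(v,0)=-2v$. In Part 5 we also use $\partial R/\partial x_{e,l}=\Psi(x_{e,l-1})$. Indeed, the derivative of an earlier summand has the factor $x_{e,l}=0$, and that of a later summand $l'$ has the factor $x_{e,l'}=0$. ∎

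### C. The Lower Bound

*Step 1: Slow devices and key layers.* Let $(\theta,n)$ attain the maximum in (6). Put $b=b_{\theta,n}$ and $\tau=N\Lambda/(\theta n)$. At least $n$ devices satisfy $\tau_i(\theta,n,c)\ge\tau$ for all $c\in\mathcal C_i$. Among them, choose a set $G$ of

$$m=\min\{\lceil n/Q\rceil,\lfloor N/2\rfloor\}$$

devices whose rates lie in one interval $[r,2r]$. Then $n/(3Q)\le m\le n$. Let $G'$ be any $m$ devices outside $G$, and put $p=m/N$.

Let $c^\dagger$ be the least $c$ with $D_\theta(c)\ge r\tau/2$, or $L+1$ if there is none. Call a pass of a device in $G$ *shallow* if its cut is below $c^\dagger$, and *deep* otherwise. By (5), every shallow pass satisfies

$$b\,(d_{i,c}+ns_c)>\tau/2.\tag{11}$$

If $c^\dagger\le L$, let $\theta'$ be the class that contributes most to $D_\theta(c^\dagger)$. Set $J=S_{\theta'}\cap\{1,\dots,c^\dagger\}$ and $M=\max\{1,\theta/\theta'\}$, which is an integer. Then

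$$\sum_{j\in J}\delta_j\ge\frac{Mr\tau}{2K}.\tag{12}$$

If $c^\dagger=L+1$, there are no deep passes, and we take $J=S_\theta$ and $M=1$. In both cases, let $\pi_j$ be proportional to $\delta_j$ on $J$.

*Step 2: The instance.* Make $y_{e,j}$ a coordinate of layer $j$, and make $z_e$ a coordinate of some layer in $S_\theta$. Spread the fast chain over its class by

$$x_{e,l}=\sum_{j\in S_\theta}\sqrt{\omega_j}\,x_{e,l,j},\qquad\omega_j=\sigma_j^2/\sigma_\theta^2,$$

where $x_{e,l,j}$ is a new coordinate of layer $j$. If $\sigma_\theta=0$, use any probability vector $\omega$. The map $w\mapsto(x,y,z)$ has orthonormal rows, and we regard $h_1,h_2$ as functions of $w$. Set

$$\alpha=4\sqrt\varepsilon,\qquad a=\frac{C_0\alpha}{p\theta},\qquad E=\Big\lfloor\frac{p\theta\Delta}{400C_0M\varepsilon}\Big\rfloor .$$

Since $p\theta/M\ge\beta_{\min}/N$, condition (R1) with $a_0=1/(400C_0)$ gives $E\ge1$. Define

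$$f_i(w)=\frac{\alpha a}p\,h_1(w/a)\ \ (i\in G),\qquad f_i(w)=\frac{\alpha a}p\,h_2(w/a)\ \ (i\in G'),$$

and $f_i=0$ for all other devices. Then $f(w)=\alpha a\,h(w/a)$. From now on, $x,y,z,\Gamma_e$ are evaluated at $w/a$.

Part 1 of Lemma 2 gives $f(0)-\inf f\le\Delta$. Part 2 gives Assumption 1, because $\beta_j\ge\theta/M$ for $j\in J$. Part 3 gives

$$\|\nabla f(w)\|^2\ge4\varepsilon\quad\text{whenever }z_E=0.\tag{13}$$

Devices outside $G$ return exact gradients. For a query of a device in $G$, let $e$ be the largest index with $\Gamma_e>0$. Let $l\ge1$ be the least index with $x_{e,l}=\dots=x_{e,M}=0$. If both exist, multiply the partial derivatives in the coordinates $x_{e,l,j}$ by $\xi/q$, where

$$\xi\sim\mathrm{Bernoulli}(q),\qquad\frac1q=1+\frac{p^2\sigma_\theta^2}{64\varepsilon}.$$

All other partial derivatives are exact. The estimator is unbiased. By Part 5, its variance in a layer $j\in S_\theta$ is at most $\omega_j(2\alpha/p)^2(1/q-1)=\sigma_j^2$. Thus Assumption 2 holds.

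*Step 3: The order of discovery.* Fix a zero-respecting algorithm. A variable is *discovered* when one of its coordinates first becomes known to some machine. Let $T_e$ and $T_{e,l}$ be the discovery times of $z_e$ and $x_{e,l}$, with $T_0=0$ and $T_{e,0}=T_{e-1}$. Put $M'=\lfloor M/2\rfloor+1$. Parts 4–6 of Lemma 2 imply the following.

- No entry of $y_e$ is discovered before $T_{e-1}$.
- The variables $x_{e,1},x_{e,2},\dots$ are discovered in order. The pass that discovers $x_{e,l}$ belongs to a device in $G$, has $\Gamma_e>0$, and starts no earlier than $T_{e,l-1}$.
- The relay $z_e$ is discovered after $x_{e,M'}$.

For $l\le M'$, all later keys are therefore zero in the pass that discovers $x_{e,l}$. Hence $x_{e,l}$ is the masked variable of that pass, and the pass must have $\xi=1$.

*Step 4: Deep passes need downloads.* By Part 4, a device in $G$ cannot learn $y_{e,j}$ from its own passes. If it supplies layer $j$ without knowing this coordinate, it receives zero there. If it does not supply layer $j$, it receives no block of that layer.

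In a deep pass, the device supplies all layers in $J$. If $\Gamma_e>0$, it must know entries of $y_e$ with total weight above $1/2$. The downloads that delivered them started no earlier than $T_{e-1}$. By (12) and $r_i\le2r$, no deep pass with $\Gamma_e>0$ starts before

$$T_{e-1}+\frac{M\tau}{8K}.\tag{14}$$

*Step 5: Shallow passes are scarce.* Put

$$\tau_0=\frac{\tau}{10^4(Q^2+K)}.$$

We claim that at most $1/(2q)$ shallow passes both start and finish within any interval of length $\tau_0$.

Suppose first that $b\ne n\sigma_\theta^2/(N^2\varepsilon)$. Then $b=1$ and $\sigma_\theta^2<N^2\varepsilon$, so (R2) forces $s_c=0$. By (11), every shallow pass takes longer than $\tau_0$, and the count is zero.

Now suppose that $b=n\sigma_\theta^2/(N^2\varepsilon)$. By (11), each shallow pass has $d_{i,c}>\tau/(4b)$ or $s_c>\tau/(4bn)$. The capacities of the $m\le n$ devices and of the server bound the count by $8bn\tau_0/\tau$. Since $n/N\le3Qp$,

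$$bn\le\frac{9Q^2p^2\sigma_\theta^2}\varepsilon\le\frac{576Q^2}q .$$

The count is at most $0.47/q$, which proves the claim.

*Step 6: Total time.* Call a pair $(e,l)$ with $1\le l\le M'$ *lucky* if a shallow pass discovers $x_{e,l}$ within $\tau_0$ seconds of $T_{e,l-1}$. Consider the shallow passes that start at or after $T_{e,l-1}$. If the pair is lucky, one of the first $\lfloor1/(2q)\rfloor$ of them to finish has $\xi=1$. Each coin can be drawn when its pass ends, independently of the past. A union bound shows that the pair is lucky with probability at most $1/2$.

By Markov's inequality, with probability at least $1/3$ more than $EM'/4>EM/8$ pairs are not lucky.

A completed epoch lasts at least $\tau_0$ times its number of pairs that are not lucky. Indeed, if a deep pass discovers one of its first $M'$ chain variables, then by (14) the epoch lasts at least $M\tau/(8K)\ge M\tau_0$. Otherwise, each pair that is not lucky takes more than $\tau_0$ seconds.

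Thus $T_E>\tau_0EM/8$ with probability at least $1/3$, where $T_E=\infty$ is allowed. By (13), any output produced by time $\tau_0EM/8$ has $\mathbb E\|\nabla f(\hat w)\|^2\ge4\varepsilon/3>\varepsilon$. Finally,

$$EM\ge\frac{p\theta\Delta}{800C_0\varepsilon},\qquad p\theta\tau=\frac mn\Lambda\ge\frac\Lambda{3Q}.$$

Substituting these bounds gives the lower bound in (7), and completes the proof of Theorem 2. ∎

## VII. Performance Comparison with Fixed Cuts

Let $T_k^*$ and $\Lambda_k$ be the minima of $T^*(\mathcal C')$ and $\Lambda(\mathcal C')$ over all choices of nonempty sets $\mathcal C_i'\subseteq\mathcal C_i$ with $|\mathcal C'_i|\le k$. Only the number of cuts per device is restricted. The BSs, schedule and update rule remain arbitrary.

Theorem 2 applies to every $\mathcal C'$. Under (R1) and (R2), (7) therefore also holds with $T_k^*$ and $\Lambda_k$. In particular, fixed and moving cuts are governed, respectively, by

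$$\Lambda_1=\min_{\mathbf c}\max_{\theta,n}\Phi(\theta,n,\mathbf c)\qquad\text{and}\qquad\Lambda=\max_{\theta,n}\min_{\mathbf c}\Phi(\theta,n,\mathbf c).$$

**Theorem 3 (The cost of using $k$ cuts).** Let $k\ge1$.

(a) Every system satisfies $\Lambda\le\Lambda_k\le\kappa^{1/k}\Lambda$. If the class $\beta_{\max}$ has the largest $\sigma_\theta$, then $\Lambda_1=\Lambda$. Under (R1) and (R2),

$$T_k^*\le\frac{a_2}{a_1}\,\rho H^3K^{5/2}Q(Q^2+K)\,\kappa^{1/k}\,T^*(\mathcal C).$$

(b) For every $N\ge2$, $\varepsilon>0$ and power of two $\mu\ge2$, there is a system of $N$ identical devices with $k+2$ layers and $\kappa=\mu^k$ such that, for all $\Delta\ge N\varepsilon/a_0$,

$$T_k^*\ge\frac{a_3\,\kappa^{1/k}}{H^3(k+1)^{11/2}}\;T^*(\mathcal C).$$

Here $a_3>0$ is an absolute constant.

*Proof.* (a) Clearly $\Lambda\le\Lambda_k$. Divide $[\beta_{\min},\beta_{\max}]$ into $k$ intervals of ratio $\kappa^{1/k}$. In each interval that contains a class, select a class $\theta^\circ$ with the largest noise. Let $\mathcal C'_i$ consist of the corresponding cuts $c_{i\theta^\circ}$ from Section VI-A.

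Let $\theta$ lie in the interval of $\theta^\circ$. Then $b_{\theta,n}\le b_{\theta^\circ,n}$. Since $\theta D_\theta(c)=\sum_{j\le c}\delta_j\min\{\theta,\beta_j\}$, we obtain

$$\theta\,\tau_i(\theta,n,c)\le\max\{1,\theta/\theta^\circ\}\;\theta^\circ\tau_i(\theta^\circ,n,c).\tag{15}$$

The quantity $n\tau_i(\theta^\circ,n,c)$ is nondecreasing in $n$. By (8) and (15), every device with $n_{i\theta^\circ}\ge n$ satisfies

$$\theta n\,\tau_i(\theta,n,c_{i\theta^\circ})\le\kappa^{1/k}N\Lambda .$$

The other devices violate (8) at $(\theta^\circ,n)$, so there are at most $n-1$ of them. Hence $\Lambda(\mathcal C')\le\kappa^{1/k}\Lambda$. If $k=1$ and $\theta^\circ=\beta_{\max}$, the factor in (15) is one. The bound on $T_k^*$ follows from (7).

(b) Put $K=k+1$ and $\theta_l=\mu^{K-l}$ for $l=1,\dots,K$. The layers have

$$\beta_1=\theta_1,\quad\sigma_1=0,\qquad\beta_{l+1}=\theta_l,\quad\sigma_{l+1}^2=N\varepsilon\mu^{2l-2},\qquad\delta_j=\mu^{j-K}.$$

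The devices have

$$\mathcal C_i=\{1,\dots,K\},\qquad d_{i,c}=\mu^{2-K-c},\qquad r_i=\rho=1,\qquad s_c=0.$$

Then $Q=1$, and (R1) and (R2) hold. For class $\theta_l$, the sampling cost obeys

$$\frac nN\,\mu^{l-c}\le\theta_l\,b_{\theta_l,n}\,d_{i,c}\le\mu^{l-c}.$$

The download cost obeys $\theta_lD_{\theta_l}(l)=\sum_{j\le l}\mu^{j-l}\le2$, while $\theta_lD_{\theta_l}(c)\ge\theta_l\delta_{l+1}=\mu$ for $c>l$. Therefore

$$\theta_l\tau_i(\theta_l,n,l)\le3,\qquad\theta_l\tau_i(\theta_l,n,c)\ge\frac nN\mu\quad(c\ne l).$$

The first inequality gives $\Lambda\le3$. If every device keeps at most $K-1$ cuts, then some cut $l$ is missing from at least $\lceil N/K\rceil$ devices. Choose $n\in\mathcal N$ with $N/(2K)\le n\le\lceil N/K\rceil$. The second inequality gives

$$\Lambda_k\ge\Big(\frac nN\Big)^2\mu\ge\frac\mu{4K^2}.$$

Apply (7) to the restricted and unrestricted systems. ∎

**Insight 2.** Take $k=1$ and $N=2$. With three layers and two identical devices, every zero-respecting algorithm with fixed cuts is slower than MCSFL in the worst case by a factor $\Omega(\kappa)$. This includes HASFL with any fixed cuts, whatever its BSs, learning rate and aggregation interval. In the example, samples become cheaper and layers become larger with depth, as in a communication-limited convolutional network.

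**Insight 3.** With a single smoothness constant, as in [1], we have $\Lambda_1=\Lambda$. Under (R1) and (R2), one well-chosen cut per device is then optimal up to the factors in (7). Beyond those factors, moving the cut can help only when the class of highest curvature is not the noisiest.

## VIII. Conclusions

Under layer-wise smoothness, bounded variance and conditions (R1) and (R2), the minimax training time of zero-respecting SFL is $\Lambda\Delta/\varepsilon$, up to polylogarithmic factors and the link asymmetry. One cut per curvature class attains it. Restricting each device to $k$ cuts costs a factor $\kappa^{1/k}$ in the worst case, up to factors of the same kind, even when the hardware never changes.

These are worst-case results with known constants, and we have not measured the gain on trained networks. The model excludes compression, and it represents memory and privacy limits only through the admissible cuts. MCSFL keeps up to $K$ copies of the device-side layers and places the whole model on the server. It remains open to close the polylogarithmic gap, and to treat a shared server with low gradient noise, where we prove only the upper bound.
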